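# The Sharp Dimension Threshold for Convex Gaussian Approximation in Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous inference for a policy's value function rests on a Gaussian approximation, over all convex sets, for the sieve estimator of the Q-function. With $N$ transitions and $K$ basis functions, Luo, Fan & Wu (2025) obtain such an approximation for $K=o(N^{2/7}/\log N)$. We show that for geometrically mixing trajectories the sharp condition is $K=o(N^{1/2})$, with no logarithmic loss. Once $K$ exceeds a fixed power of $\log N$, the error is $O(K/\sqrt N)$. A single Markov decision process attains this order for every division of the sample into trajectories. The bound concerns the nonlinear estimator itself, whose quadratic term is too large for the usual anti-concentration argument. It also validates bootstrap simultaneous confidence regions in the enlarged range.

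## 1 Introduction

Off-policy evaluation (OPE) estimates the value of one policy from data generated by another. When many initial states are of interest, one wants a simultaneous confidence region (SCR) for the whole value function. Luo, Fan & Wu (2025) observed that, for a sieve estimator, coverage means that the coefficient error falls in a convex set. Their Theorem 3.1 approximates the probabilities of all convex sets by Gaussian ones when $K=o(N^{2/7}/\log N)$.

This restriction matters because $K$ must also be large enough to remove the approximation bias. It leads to the following question:

*How many basis functions can be used before the convex Gaussian approximation fails?*

We show that the threshold is $\sqrt N$, and we determine the order of the error below it.

### 1.1 Related work

The relevant results fall into three groups.

(i) *Sieve OPE.* Shi et al. (2021) prove pointwise asymptotic normality, and Chen & Qi (2022) give sup-norm rates. Our estimator and bootstrap are those studied by Luo, Fan & Wu (2025).

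(ii) *Linear statistics.* For sums of $N$ independent isotropic vectors of norm $O(\sqrt p)$ in $\mathbb R^p$, Bentkus (2003) bounds the convex-set error by $Cp^{7/4}/\sqrt N$. Fang & Koike (2024) obtain $p^{5/4}/\sqrt N$ up to a logarithm. Ling (2026) and Zhilova (2026) remove the factor $p^{1/4}$ from Bentkus's bound, and Zhilova (2026) proves the optimal order $p/\sqrt N$. For martingales, arXiv:2612.21113 gives $p^{7/4}N^{-1/2}\log^3N$.

(iii) *Nonlinear statistics.* Shao & Zhang (2022) and Cai, Yang & Zhang (2026) treat a sum of independent vectors plus a remainder. The latter include temporal difference learning. Their bounds are at least of order $p^{5/4}/\sqrt N$, so they require $p=o(N^{2/5})$.

Even for independent transitions, the optimal bound for sums does not answer our question. The estimator differs from its linear part by a vector whose norm is typically $K/\sqrt N$. Discarding that vector by Gaussian anti-concentration costs $K^{5/4}/\sqrt N$, which again stops at $N^{2/5}$.

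Our proof borrows several ideas:

- Gaussian interpolation with a recursive inequality, from Götze (1991);
- leave-out identities, as in Chen & Röllin (2010);
- Frobenius bounds on Gaussian derivatives, as in Bonis (2020) and Fang & Koike (2024);
- the use of convexity to avoid the Gaussian perimeter factor, achieved for independent sums by Ling (2026) and Zhilova (2026).

### 1.2 Contributions

1. We bound the convex-set error of the sieve estimator by $C(K+K^{3/4}\log^cN)/\sqrt N$, plus a centering term that vanishes at the population solution (Theorem 3.1). The trajectories need not be stationary, and either their number or their length may grow.
2. We prove a matching lower bound (Theorem 4.1). It already holds for the integrated value estimate.
3. We show that bootstrap SCRs are asymptotically exact for $K=o(\sqrt N)$ under undersmoothing (Corollary 3.2).

Section 2 describes the model, Section 3 gives the upper bound and the bootstrap, and Section 4 gives the lower bound. Section 5 concludes. The proofs are in the supplementary materials.

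## 2 Preliminaries

Consider a time-homogeneous Markov decision process (MDP) with compact state space $\mathcal S\subset\mathbb R^d$, actions $\{0,\dots,m-1\}$ and discount factor $\gamma\in[0,1)$. Given the history, the law of the next state and the mean reward depend only on the current state and action. Fix a stationary target policy $\pi$, with Q-function $Q$ and value function $V(s)=\sum_a\pi(a|s)Q(s,a)$.

The data are $n$ independent trajectories of $T$ transitions each. Put $N=nT$, and list the transitions trajectory by trajectory as $(S_j,A_j,R_j,S_j')$, $1\le j\le N$. By the Bellman equation, the errors
$$e_j=R_j+\gamma V(S'_j)-Q(S_j,A_j)$$
have mean zero given $S_j$, $A_j$ and all earlier transitions.

For $k\ge1$, let $\mathfrak m(k)$ be the supremum over $j$ of the $\beta$-mixing coefficient between the observations indexed by $i\le j$ and those indexed by $i\ge j+k$. Set $\mathfrak m(0)=1$. For random vectors $X,Y$, write
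$$\rho(X,Y)=\sup_{A\text{ convex Borel}}|\mathrm P(X\in A)-\mathrm P(Y\in A)|.$$

## 3 Simultaneous inference for OPE

### 3.1 The sieve estimator

Let $\Phi=(\Phi_1,\dots,\Phi_K)^\top$ be the basis and let $p=mK$. Define vectors in $\mathbb R^p$ by
$$\xi(s,a)=\big(\Phi(s)\mathbb I\{a=a'\}\big)_{a'},\qquad U(s)=\big(\Phi(s)\pi(a'|s)\big)_{a'},$$
and put $\xi_j=\xi(S_j,A_j)$ and $\zeta_j=\xi_j-\gamma U(S_j')$. The estimator is
$$\hat\beta=\hat\Sigma^{-1}\frac1N\sum_j\xi_jR_j,\qquad \hat\Sigma=\frac1N\sum_j\xi_j\zeta_j^\top,\qquad \hat V(s)=U(s)^\top\hat\beta,$$
with $\hat\beta=0$ if $\hat\Sigma$ is singular.

For a deterministic target $\beta^*$, set
$$\hat\theta=\hat\beta-\beta^*,\qquad \epsilon_K=\sup_{s,a}|Q(s,a)-\xi(s,a)^\top\beta^*|,\qquad r_j=R_j-\zeta_j^\top\beta^*.$$
Then $|r_j-e_j|\le2\epsilon_K$. With $\Psi=N^{-1/2}\sum_j\xi_jr_j$, we have $\sqrt N\hat\theta=\hat\Sigma^{-1}\Psi$ whenever $\hat\Sigma$ is invertible. Define
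$$\Sigma=\mathbb E\hat\Sigma,\qquad\Omega=\operatorname{Cov}\Psi,\qquad\Lambda=\Sigma^{-1}\Omega\Sigma^{-\top},\qquad b_N=|\mathbb E\Psi|.$$

### 3.2 Convex Gaussian approximation

We assume the following for fixed $C_0\ge1$ and $\chi\in(0,1)$.

**(A1)** All $S_j$ and $S'_j$ have densities bounded by $C_0$. Also $\sup_s|\Phi(s)|\le C_0\sqrt K$ and $\int\Phi\Phi^\top ds\preceq C_0I$.

**(A2)** (i) With $\bar U_j=\mathbb E\{U(S_j')\mid S_j,A_j\}$, we have $N^{-1}\sum_j\mathbb E(\xi_j\xi_j^\top-\gamma^2\bar U_j\bar U_j^\top)\succeq C_0^{-1}I$. (ii) $\mathfrak m(k)\le C_0\chi^k$.

**(A3)** $|R_j|\le C_0$, $|Q|\le C_0$, and $\mathbb E(e_j^2\mid S_j,A_j)\ge C_0^{-1}$.

We also consider an alternative to (A2)(ii), based on the dependence measure of Wu (2005).

**(ii′)** Along each trajectory, the vector $O_j=(\xi_j,\zeta_j,r_j,e_j)$ at time $t$ is a function of i.i.d. inputs indexed by times up to $t$. Resampling the input at time $t-k$ changes it by at most $N^{C_0}\chi^k$ in $L^2$.

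**Remark 3.1.** Conditions (A1), (A2)(i) and (A3) follow from the assumptions and basis conditions of Luo, Fan & Wu (2025). In particular, an initial law dominated by a multiple of the invariant law stays so dominated. Condition (A2)(ii) is automatic for bounded $T$, and it is the geometric mixing used by Shi et al. (2021). Condition (ii′) is the dependence-measure condition of Luo, Fan & Wu, imposed on the summands; their proof passes from the states to the summands.

**Theorem 3.1.** *Assume (A1)–(A3), $N\ge3$ and $\epsilon_K\le(\log N)^{-2}$. Let $Z_\pi\sim\mathcal N(0,\Lambda)$. There are an absolute constant $c$ and a constant $C=C(C_0,\chi,m)$ such that*
$$\rho(\sqrt N\hat\theta,Z_\pi)\le C\left\{\frac{K}{\sqrt N}+\frac{K^{3/4}\log^cN}{\sqrt N}+b_N\right\}.\tag{3.1}$$
*In particular, the distance tends to zero if $K=o(\sqrt N)$ and $b_N\to0$. If (ii′) replaces (A2)(ii), then (3.1) holds with its first term multiplied by $\log^2N$.*

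**Remark 3.2.** We have $b_N=0$ when $\beta^*$ solves the population estimating equation, as in equation (3.5) of Luo, Fan & Wu (2025). In general $b_N\le C\sqrt N\epsilon_K$. Their proof takes $\epsilon_K=0$. Their statement uses the expectation of the estimated covariance, which need not exist when $\hat\Sigma$ can be singular. We use the population covariance $\Lambda$, as their proof does.

### 3.3 Bootstrap implementation

Let
$$\hat\Omega=\frac1N\sum_j\xi_j\xi_j^\top(R_j-\zeta_j^\top\hat\beta)^2,\qquad\hat\Lambda=\hat\Sigma^{-1}\hat\Omega\hat\Sigma^{-\top}.$$
Choose a deterministic scale $L(s)$ with $\inf_sL(s)>0$. Given the data, draw $Z^*\sim\mathcal N(0,\hat\Lambda)$. Let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\sup_s|U(s)^\top Z^*|/L(s)$.

**Corollary 3.2.** *Assume (A1)–(A3), $K=o(\sqrt N)$, $\sqrt N\epsilon_K\to0$ and $\inf_s|\Phi(s)|\ge K^{1/4}/C_0$. Then*
$$\mathrm P\big\{|\hat V(s)-V(s)|\le\hat qL(s)/\sqrt N\text{ for all }s\in\mathcal S\big\}\to1-\alpha.$$

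**Remark 3.3.** For a Q-function of Hölder smoothness $\nu$, standard sieves give $\epsilon_K=O(K^{-\nu/d})$. The conditions $\sqrt NK^{-\nu/d}\to0$ and $K=o(\sqrt N)$ are compatible when $\nu>d$. The exponent $2/7$ requires $\nu>7d/4$.

## 4 An example attaining the bound

Take $\mathcal S=[0,1]^d$, one action, $\gamma=1/2$ and a uniform initial state. Rewards are independent fair signs. After reward $+1$ the state is unchanged, and after reward $-1$ it is redrawn uniformly. Thus $V=Q=0$.

Use any orthonormal basis with $\Phi_1=1$ and $|\Phi|\le C_0\sqrt K$, such as the trigonometric or Haar basis, and take $\beta^*=0$. Then $\hat\theta_1=\int(\hat V-V)\,ds$.

**Theorem 4.1.** *This MDP satisfies (A1)–(A3) and (ii′), with $\epsilon_K=b_N=0$ and $\Lambda_{11}=4$. There are constants $c',c_*>0$ such that, for all large $N$, all $n,T$ with $nT=N$, and $\log^{c'}N\le K\le N/\log^{c'}N$,*
$$\rho(\sqrt N\hat\theta,Z_\pi)\ge\sup_t\big|\mathrm P(\sqrt N\hat\theta_1\le t)-\mathrm P(Z_{\pi,1}\le t)\big|\ge c_*\min\{1,K/\sqrt N\}.$$
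*If $n=1$ and $K/\sqrt N\to a\in(0,\infty)$, then $\sqrt N\hat\theta_1\Rightarrow\mathcal N(-4a/3,4)$.*

The obstruction is a second-order bias, of the kind studied for finite MDPs by Mannor et al. (2007). The linear part of $\sqrt N\hat\theta_1$ is just a normalized sum of independent signs.

## 5 Conclusion and future work

Under geometric mixing, the convex Gaussian approximation for sieve OPE holds for $K=o(\sqrt N)$ and can fail at $K\asymp\sqrt N$. Its worst-case error has order $K/\sqrt N$ when $K$ lies between a fixed power of $\log N$ and $\sqrt N$. We have not determined whether the logarithms are needed for smaller $K$ or under (ii′). The lower bound concerns all convex sets, so a particular band may remain valid for larger $K$.

## References

Ball, K. (1993), 'The reverse isoperimetric problem for Gaussian measure', *Discrete Comput. Geom.* **10**, 411–420.

Bentkus, V. (2003), 'On the dependence of the Berry–Esseen bound on dimension', *J. Statist. Plann. Inference* **113**, 385–402.

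Berbee, H. (1979), *Random Walks with Stationary Increments and Renewal Theory*, Mathematisch Centrum.

'Berry–Esseen bounds for multivariate martingale difference sequences in the convex distance' (2026), arXiv:2612.21113.

Bonis, T. (2020), 'Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem', *Probab. Theory Related Fields* **178**, 827–860.

Cai, Z.-J., Yang, J.-C. & Zhang, Z.-S. (2026), 'Improved Berry–Esseen bounds for multivariate nonlinear statistics in convex distance', arXiv:2610.10022.

Chen, L. H. Y. & Röllin, A. (2010), 'Stein couplings for normal approximation', arXiv:1003.6039.

Chen, X. & Qi, Z. (2022), 'On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation', arXiv:2201.06169.

Fang, X. & Koike, Y. (2024), 'Large-dimensional central limit theorem with fourth-moment error bounds on convex sets and balls', *Ann. Appl. Probab.* **34**, 2065–2106.

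Götze, F. (1991), 'On the rate of convergence in the multivariate CLT', *Ann. Probab.* **19**, 724–739.

Ling, Z. (2026), 'The multivariate Berry–Esseen theorem with an absolute constant', arXiv:2611.02195.

Luo, T., Fan, X. & Wu, W. (2025), 'Simultaneous statistical inference for off-policy evaluation in reinforcement learning', *NeurIPS 2025*.

Mannor, S., Simester, D., Sun, P. & Tsitsiklis, J. N. (2007), 'Bias and variance approximation in value function estimates', *Management Science* **53**, 308–322.

Prékopa, A. (1973), 'On logarithmic concave measures and functions', *Acta Sci. Math. (Szeged)* **34**, 335–343.

Shao, Q.-M. & Zhang, Z.-S. (2022), 'Berry–Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms', *Bernoulli* **28**, 1548–1576.

Shi, C., Zhang, S., Lu, W. & Song, R. (2021), 'Statistical inference of the value function for reinforcement learning in infinite-horizon settings', *J. R. Stat. Soc. B* **84**, 765–793.

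Tropp, J. A. (2012), 'User-friendly tail bounds for sums of random matrices', *Found. Comput. Math.* **12**, 389–434.

Wu, W. B. (2005), 'Nonlinear system theory: Another look at dependence', *Proc. Natl. Acad. Sci.* **102**, 14150–14154.

Zhilova, M. (2026), 'Sharp and explicit Berry–Esseen inequalities over convex sets', arXiv:2611.13106.

# Supplementary materials

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the operator, Frobenius and Schatten-$q$ norms, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The vector $Z\sim\mathcal N(0,I_p)$ is independent of the data. Put
$$\ell=\log N,\qquad w=\lceil\ell^2\rceil,\qquad\delta=\sqrt{p/N},\qquad\eta=p/\sqrt N=\sqrt p\,\delta=\sqrt N\delta^2.$$
Constants $C$ depend only on the constants in the assumptions, and exponents $c$ are absolute. Both may change between occurrences. We take $N$ large throughout.

A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. We write $X\prec a$ if $\mathrm P(|X|>a\ell^c)$ is negligible for some absolute $c$. Such bounds are uniform in $j\le N$, so they pass to maxima over $j$. For variables bounded by a power of $N$, they also give $\mathbb E|X|\le a\ell^c$ up to a negligible term.

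## A Technical proofs

### A.1 Gaussian and mixing tools

For a convex set $A$, let $A^r=\{x:\operatorname{dist}(x,A)\le r\}$ and $A^{-r}=\{x:\operatorname{dist}(x,A^c)>r\}$. Both are convex. The Gaussian shell bound (Ball 1993; Bentkus 2003) is
$$\mathrm P(Z\in A^r\setminus A^{-r})\le Cp^{1/4}r.\tag{S.1}$$
Consequently, for any $X,Y$ on one probability space,
$$\rho(X,Z)\le\rho(Y,Z)+\mathrm P(|X-Y|>r)+Cp^{1/4}r.\tag{S.2}$$
Pinsker's inequality gives
$$d_{\rm TV}\{\mathcal N(\mu,B),\mathcal N(0,I)\}\le C(|\mu|+\|B-I\|_F).\tag{S.3}$$

Berbee's (1979) lemma states that, if $X$ and $Y$ have $\beta$-mixing coefficient $b$, there is a copy $Y^*$ of $Y$, independent of $X$, with $\mathrm P(Y\ne Y^*)\le b$. By iteration, the joint law of $k$ blocks of consecutive observations at mutual distance at least $w$ is within $k\,\mathfrak m(w)$ of the product law in total variation. We call this replacement *decoupling*.

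In Sections A.1–A.3, $(O_j)$ is any sequence for which $\mathfrak m(w)$ is negligible. Decoupling then changes expectations of polynomially bounded variables negligibly.

**Lemma A.1.** *Let $B_j$ be a matrix-valued function of $(O_i)_{|i-j|\le2w}$, with dimensions at most $N^3$. Suppose that $\|B_j\|\le a$ and $\|\mathbb EB_jB_j^\top\|\vee\|\mathbb EB_j^\top B_j\|\le a^2/N$. Then $\|\sum_j(B_j-\mathbb EB_j)\|\prec a$.*

*In particular, such local tensors of order at most three with $\|B_j\|_F\le b$ satisfy $\|\sum_j(B_j-\mathbb EB_j)\|_F\prec\sqrt Nb$.*

*Proof.* Split the indices into residue classes modulo $5w$, and decouple within each class. The matrix Bernstein inequality (Tropp 2012, Theorem 1.6) applies to independent centered $d_1\times d_2$ matrices of norm at most $b$ whose two variance sums have norm at most $v$. It bounds the probability that their sum has norm at least $t$ by $(d_1+d_2)\exp\{-t^2/(2v+2bt/3)\}$. Take $b=2a$, $v=a^2$ and $t=a\ell^2$. For the last claim, regard the tensors as column vectors. □

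### A.2 A quadratic statistic

Call a random vector $y\in\mathbb R^p$ *regular* if $|y|\le C\sqrt p$ and $\mathbb Eyy^\top\preceq CI$. Let $z_j,u_j,v_j$ be regular functions of $O_j$ with $\mathbb Ez_j=0$, and put
$$x_j=\frac{z_j}{\sqrt N},\quad M_j=\frac{u_jv_j^\top-\mathbb Eu_jv_j^\top}N,\quad W=\sum_jx_j,\quad M=\sum_jM_j,\quad F=W-MW.$$
Let $\Theta=\sum_{k=0}^w(k+1)\mathfrak m(k)^{1/4}$, so that $1\le\Theta\le C\ell^4$.

**Proposition A.2.** *Suppose that $p\le\sqrt N$, that $\|\operatorname{Cov}W-I\|_F\le N^{-2}$, and that $\operatorname{Cov}(\sum_{j\in J}z_j)\preceq C|J|I$ for every interval $J$. Then*
$$\kappa:=\rho(F,Z)\le C(\Theta\eta+p^{1/4}\delta\ell^c).$$

We assume these hypotheses until the end of Section A.3. They give $\eta\le1$ and $N^{-1/2}\le\delta\le N^{-1/4}$. The proof needs five lemmas.

For a family of vectors $a=(a_j)_{j\le N}$, let $[a]=\|\sum_ja_ja_j^\top\|^{1/2}$. This is the operator norm of the matrix with columns $a_j$. Hence, for any tensors $B_j$,
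$$\Big\|\sum_ja_j\otimes B_j\Big\|_F\le[a]\Big(\sum_j\|B_j\|_F^2\Big)^{1/2}.\tag{S.4}$$

Define $X_j=\sum_{|i-j|\le w}x_i$, $Y_j=\sum_{|i-j|\le w}M_i$, and
$$G_j=x_j-M_j(W-X_j),\qquad D_j=X_j-MX_j-Y_jW+Y_jX_j.$$
Then $F-D_j=(I-M+Y_j)(W-X_j)$ depends only on $(O_i)_{|i-j|>w}$. Define $X_j',Y_j',D_j'$ in the same way with $2w$ in place of $w$.

**Lemma A.3.** *We have $|W|\prec\sqrt p$ and $\|M\|\prec\delta$; these two bounds need only $p\le N$. Moreover,*
$$[x]+[X]\prec1,\qquad[G-x]+[D-X]\prec\delta,\qquad|G_j-x_j|+|D_j-X_j|\prec\delta^2.$$
*Hence $[D]\prec1$ and $|G_j|+|D_j|\prec\delta$. The same bounds hold for the primed families.*

*Proof.* Regularity gives $|x_j|\le C\delta$, $\|M_j\|_F\le C\delta^2$, $\|\mathbb Eu_jv_j^\top\|\le C$, and
$$\|\mathbb EM_jM_j^\top\|\vee\|\mathbb EM_j^\top M_j\|\le C\delta^2/N.\tag{S.5}$$
Lemma A.1 yields the bounds on $W$ and $M$. Applied to $x_jx_j^\top$ and $u_ju_j^\top/N$, it yields $[x]\prec1$ and $[u]\prec\sqrt N$.

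For each fixed vector $v$, it also gives $v^\top(W-X_j)\prec|v|$. Decoupling $O_j$ therefore gives $v_j^\top(W-X_j)\prec\sqrt p$. Since $|v_j^\top X_j|\le Cw\eta$, we obtain $v_j^\top W\prec\sqrt p$. It follows that
$$|M_jW|\prec\delta^2,\qquad[(M_jW)_j]\prec\delta.$$

Summing a family over windows multiplies $[\cdot]$ and the largest norm by at most $4w+1$. This handles $X_j$ and $Y_jW$. Next, $[MX]\le\|M\|[X]\prec\delta$ and $|MX_j|\prec\delta^2$. Finally, $M_jX_j$ and $Y_jX_j$ have norm $\prec\delta^3$, so these families have $[\cdot]\prec\sqrt N\delta^3\le\delta$. □

Let Sym denote symmetrization of a tensor. Define
$$\Xi=\sum_jM_jX_j,\qquad\hat{\mathcal U}a=\sum_j(M_ja)X_j^\top,\qquad\mathcal U=\mathbb E\hat{\mathcal U},$$
$$\mathcal T=\operatorname{Sym}\{3\mathbb E(M\otimes W)-\tfrac12\mathbb EW^{\otimes3}\},\qquad\Delta=\mathcal TW.$$
Here $\hat{\mathcal U},\mathcal U,\mathcal T$ map vectors to matrices. Their norms are taken as $p^2\times p$ matrices.

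**Lemma A.4.** *We have $|\mathbb E\Xi|\le C\Theta\eta$, $\|\mathcal U\|+\|\mathcal T\|\le Cw^2\delta$, $\|\hat{\mathcal U}-\mathcal U\|\prec\delta^2$, and*
$$(\mathbb E\|\Delta\|_4^4)^{1/4}\le C\Theta\delta p^{1/4}.$$

*Proof.* Let $y_1,y_2,y_3$ be regular and let $\mathcal B$ be an event. Regard $\mathbb E(y_1\otimes y_2\otimes y_3\mathbb I_{\mathcal B})$ as a map $B$ acting on its first slot. For $\|H\|_F=1$ we have $\mathbb E(y_2^\top Hy_3)^2\le Cp\,\mathbb E|Hy_3|^2\le Cp$. Cauchy–Schwarz then gives $B^\top B\preceq Cp\,\mathbb E(y_1y_1^\top\mathbb I_{\mathcal B})$. Thus
$$\|B\|\le C\sqrt p,\qquad\|B\|_F\le Cp\,\mathrm P(\mathcal B)^{1/2},\qquad\|B\|_4\le Cp^{3/4}\mathrm P(\mathcal B)^{1/4}.\tag{S.6}$$
The same bounds hold for the other slots, and hence after symmetrization.

Expand $\mathbb EW^{\otimes3}$ over triples of indices. At most $CN(k+1)$ triples have largest consecutive gap $k$. For such a triple, one index $i$ lies alone on one side of that gap. Take a Berbee copy $z_i^*$ independent of the other two factors. As $\mathbb Ez_i^*=0$, we may replace $z_i$ by $z_i-z_i^*$. This vector is regular and vanishes outside an event of probability at most $\mathfrak m(k)$.

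The terms $\mathbb E(u_j\otimes v_j\otimes z_i)$ of $\mathbb E(M\otimes W)$ and $\mathcal U$ are treated in the same way, with $k=|i-j|$. Terms with $k>w$ are negligible. Summing (S.6) with the factor $N^{-3/2}$ gives the operator norm bounds and
$$\|\mathcal T\|_4\le C\Theta\delta p^{1/4}.$$
The same coupling gives $|\mathbb E(a^\top u_j)(v_j^\top z_i)|\le Cp\,\mathfrak m(|i-j|)^{1/2}$ for unit vectors $a$. Summation bounds $\mathbb E\Xi$.

The summands of $\hat{\mathcal U}$ are Kronecker products of $M_j$ and $X_j$. Since $|X_j|\le Cw\delta$, (S.5) shows that Lemma A.1 applies with $a=Cw\delta^2$.

For $\Delta$, split the indices into consecutive intervals $J_l$ of length $w$, the last possibly shorter. Treat odd and even $l$ separately. After decoupling, the matrices $B_l=\mathcal T\sum_{j\in J_l}x_j$ are independent, symmetric and centered. Expanding the fourth power and using $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ gives
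$$\mathbb E\operatorname{tr}\Big(\sum_lB_l\Big)^4\le3\operatorname{tr}\Big(\sum_l\mathbb EB_l^2\Big)^2+\sum_l\mathbb E\|B_l\|_F^4.$$
Let $\mathcal T_1,\dots,\mathcal T_p$ be the slices of $\mathcal T$. The covariance hypothesis gives $\sum_l\mathbb EB_l^2\preceq C\sum_i\mathcal T_i^2$. By symmetry of $\mathcal T$, $\operatorname{tr}(\sum_i\mathcal T_i^2)^2=\|\mathcal T\|_4^4$. The last sum is at most $CNw^{12}\delta^8=Cw^{12}\delta^2\cdot p\delta^4\le Cp\delta^4$. □

Fix a convex set $A$ of positive volume and $\sigma>0$. Put $A'=\sqrt{1+\sigma^2}A$ and $\tau=\sigma/\sqrt2$, and define
$$g(x)=\mathrm P(x+\tau Z\in A'),\qquad f(x)=\mathbb Eg(x+\tau Z),$$
$$H(x)=\mathbb E|\nabla^2g|(x+\tau Z),\qquad h(\sigma)=\mathbb E\operatorname{tr}H(F).$$
Here $|\nabla^2g|$ is the matrix absolute value.

**Lemma A.5.** *(a) $\|\nabla^kf\|_F\le\sqrt{k!}\,\sigma^{-k}$, and $\|\nabla^2f\|_1\le\operatorname{tr}H\le C\sqrt p\,\sigma^{-2}$.*

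*(b) For every matrix $B$, vector $v$ and shift $|y|\le\tau/\ell$,*
$$|\langle\nabla^4f(x+y),B\otimes v\otimes v\rangle|\le C\|B\|_F\big\{\ell^2\sigma^{-2}v^\top H(x)v+e^{-\ell^2/C}\sigma^{-4}|v|^2\big\}.$$

*(c) If $\sigma\le2$, then $h(\sigma)\le-\mathbb E\operatorname{tr}\nabla^2f(F)+C\sigma^{-2}(\kappa+\sigma\sqrt p)$.*

*Proof.* (a) For a symmetric $k$-tensor $B$, Gaussian integration by parts writes $\sigma^k\langle B,\nabla^kf(x)\rangle$ as the expectation of $\mathbb I_{A'}(x+\sigma Z)$ times a Hermite polynomial with second moment $k!\|B\|_F^2$. Apply Cauchy–Schwarz. The same bound for $g$, together with the triangle inequality, gives the second claim.

(b) The expression to be bounded equals
$$\tau^{-2}\mathbb E\big\{\langle B,ZZ^\top-I\rangle\,v^\top\nabla^2g(x+y+\tau Z)v\big\}.$$
Outside an event of probability $Ce^{-\ell^2/C}$, we have $|\langle B,ZZ^\top-I\rangle|\le\ell^2\|B\|_F$ and $|y^\top Z|\le\tau$. By Cauchy–Schwarz and (a), the exceptional event contributes the second term.

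On its complement, use $|v^\top\nabla^2g\,v|\le v^\top|\nabla^2g|v$. There the standard Gaussian density at $z$ is at most $e^2$ times its value at $z+y/\tau$. A change of variables gives the first term.

(c) Convolutions of log-concave functions are log-concave (Prékopa 1973), so $\nabla^2g\preceq\nabla g\nabla g^\top/g$. Therefore
$$\|\nabla^2g\|_1\le2|\nabla g|^2/g-\operatorname{tr}\nabla^2g.\tag{S.7}$$
For a unit vector $a$,
$$\tau a^\top\nabla g(x)=\mathbb E\{a^\top Z\,\mathbb I_{A'}(x+\tau Z)\}=-\mathbb E\{a^\top Z\,\mathbb I_{A'^c}(x+\tau Z)\}.$$
Hölder's inequality gives $\tau|\nabla g|\le\min\{3^{1/4}g^{3/4},(1-g)^{1/2}\}$. Hence $|\nabla g|^2/g\le3\tau^{-2}\psi(g)$, where $\psi(t)=\min\{\sqrt t,1-t\}$.

Each nonempty set $\{\psi(g)>t\}$ is a difference of two nested convex sets. Conditioning on $Z$ and then using (S.3), we obtain
$$\mathbb E\psi(g(F+\tau Z))\le2\kappa+C\sigma^2\sqrt p+\mathbb E\psi(g(Z)).$$
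A separating hyperplane shows that $g(x)\le\exp\{-\operatorname{dist}(x,A')^2/(2\tau^2)\}$. Thus (S.1) gives $\mathbb E(\sqrt g\,\mathbb I_{A'^c})(Z)\le Cp^{1/4}\sigma$. Also, by (S.3),
$$\mathbb E\{(1-g)\mathbb I_{A'}\}(Z)=\mathrm P(Z\in A')-\mathbb Eg(Z)+\mathbb E(g\mathbb I_{A'^c})(Z)\le C\sigma^2\sqrt p+Cp^{1/4}\sigma.$$
So $\mathbb E\psi(g(F+\tau Z))\le2\kappa+C\sigma\sqrt p$. Now average (S.7) at $F+\tau Z$. □

The next lemma shows that $I-\Delta$ is an approximate Stein kernel for the nonlinear statistic $F$.

**Lemma A.6.** *Let $\mathcal R(\sigma)=\eta\delta(\sigma^{-1}+\sigma^{-3})+\delta^2\sigma^{-2}h(\sigma)$. There is an absolute $c_1$ such that, for all $\sigma\ge\delta\ell^{c_1}$,*
$$\big|\mathbb E\{\operatorname{tr}\nabla^2f(F)-F^\top\nabla f(F)-\langle\Delta,\nabla^2f(F)\rangle\}\big|\le C\Theta\eta/\sigma+\ell^{c_1}\mathcal R(\sigma).$$

*Proof.* Write $\simeq$ for equality up to $\ell^c\mathcal R(\sigma)$. Derivatives without an argument are evaluated at $F$. By Lemma A.5(a), a polynomially bounded tensor with Frobenius norm $\prec\eta\delta$ may be discarded when paired with $\nabla^kf$, $1\le k\le3$. Call such a tensor *small*.

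**Fourth-order remainders.** Let $B_j$ be polynomially bounded random matrices with $\|B_j\|_F\prec\delta^2$. If $c_1$ is large enough, then $\max_j|D_j|\le\tau/\ell$ outside an event of negligible probability. Also $\sum_jD_j^\top H(F)D_j\le[D]^2\operatorname{tr}H(F)$. Lemmas A.3 and A.5(b) therefore give
$$\mathbb E\sum_j\sup_{0\le t\le1}|\langle\nabla^4f(F-tD_j),B_j\otimes D_j\otimes D_j\rangle|\simeq0.\tag{S.8}$$
The exceptional event is covered by Lemma A.5(a) and $\sigma\ge N^{-1/2}$. The same estimate holds with $D_j'$.

**Integration by parts.** Let $B=\sum_jB_j$, where each $B_j$ is a centered matrix function of $(O_i)_{|i-j|\le w}$ with $\|B_j\|_F\le\delta^2\ell^c$. By decoupling, $\mathbb E\langle B_j,\nabla^2f(F-D_j')\rangle\simeq0$, also after summing over $j$. Taylor's formula and (S.8) yield
$$\mathbb E\langle B,\nabla^2f\rangle\simeq\mathbb E\Big\langle\sum_jB_j\otimes D_j',\nabla^3f\Big\rangle.$$
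Replacing $D_j'$ by $X_j'$ makes a small change, by (S.4). By Lemma A.1, $\sum_jB_j\otimes X_j'$ differs from its mean by a small tensor, since $\sqrt N\delta^3=\eta\delta$. That mean differs negligibly from $\mathbb E(B\otimes W)$. Hence
$$\mathbb E\langle B,\nabla^2f\rangle\simeq\langle\mathbb E(B\otimes W),\mathbb E\nabla^3f\rangle.\tag{S.9}$$

**Expansion of the estimating equation.** The pair $(x_j,M_j)$ is centered, while $W-X_j$ and $F-D_j$ depend only on $(O_i)_{|i-j|>w}$. Decoupling gives $\sum_j\mathbb EG_j^\top\nabla f(F-D_j)\simeq0$. Moreover $\sum_jG_j=F+\Xi$. Taylor's formula and (S.8) with $B_j=G_jD_j^\top$ give
$$0\simeq\mathbb E(F+\Xi)^\top\nabla f-\mathbb E\Big\langle\sum_jG_jD_j^\top,\nabla^2f\Big\rangle+\frac12\mathbb E\Big\langle\sum_jG_j\otimes D_j^{\otimes2},\nabla^3f\Big\rangle.\tag{S.10}$$

In the first term, $\Xi-\mathbb E\Xi$ is small by Lemma A.1.

In the third term, replace $G_j$ by $x_j$ and each $D_j$ by $X_j$, one factor at a time. Each change is small by (S.4) and Lemma A.3. By Lemma A.1 we may then replace the sum by $\mathcal T^0=\sum_j\mathbb E(x_j\otimes X_j^{\otimes2})$.

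For the second term, put $\Gamma=\sum_jx_jX_j^\top$. The windows are symmetric, so $\sum_jx_j(Y_jW)^\top=(\hat{\mathcal U}W)^\top$. Thus
$$\begin{aligned}\sum_jG_jD_j^\top={}&\Gamma-\Gamma M^\top-\hat{\mathcal U}W-(\hat{\mathcal U}W)^\top\\&+\sum_j\big\{x_j(Y_jX_j)^\top+(M_jX_j)X_j^\top+(G_j-x_j)(D_j-X_j)^\top\big\}.\end{aligned}$$
The second line is small by (S.4). The matrix $\mathbb E\Gamma-I$ is small, because $\mathbb E\Gamma-\operatorname{Cov}W$ is negligible. Lemma A.1 gives $\|\Gamma-\mathbb E\Gamma\|_F\prec\eta$, so $(\Gamma-I)M^\top$ is small. Lemma A.4 gives $\|(\hat{\mathcal U}-\mathcal U)W\|_F\prec\delta^2\sqrt p=\eta\delta$.

Since $\nabla^2f$ is symmetric, we may therefore replace $\sum_jG_jD_j^\top$ by $I+B$, where
$$B=\sum_j\big(x_jX_j^\top-\mathbb Ex_jX_j^\top-M_j-2\mathcal Ux_j\big).$$
By Lemma A.4 these summands satisfy the hypotheses of (S.9). So (S.10) becomes
$$\mathbb E(\operatorname{tr}\nabla^2f-F^\top\nabla f)\simeq(\mathbb E\Xi)^\top\mathbb E\nabla f+\langle\tfrac12\mathcal T^0-\mathbb E(B\otimes W),\mathbb E\nabla^3f\rangle.\tag{S.11}$$

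**Identification of the tensor.** The following identities hold after symmetrization, up to small tensors. Since $\sum_j\mathbb E\{x_j\otimes(W-X_j)^{\otimes2}\}$ is negligible,
$$\mathbb EW^{\otimes3}-2\mathbb E(\Gamma\otimes W)+\mathcal T^0=0.$$
Since $\operatorname{Cov}W$ is within $N^{-2}$ of $I$, we also have $\mathbb E(\mathcal UW\otimes W)=\mathbb E(M\otimes W)$. The tensor in (S.11) is therefore $\mathcal T$.

Finally, apply (S.9) to $\Delta=\sum_j\mathcal Tx_j$, whose summands have Frobenius norm at most $Cw^2\delta^2$. This gives $\langle\mathcal T,\mathbb E\nabla^3f\rangle\simeq\mathbb E\langle\Delta,\nabla^2f\rangle$. The bound $|\mathbb E\Xi|\le C\Theta\eta$ completes the proof. □

Write $F_\sigma=(F+\sigma Z)/\sqrt{1+\sigma^2}$. The last lemma removes the smoothing, and it holds for any random vector $F$. Its logarithm does not multiply $\rho(F_\sigma,Z)$, which keeps the leading term of (3.1) free of logarithms.

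**Lemma A.7.** *Let $0<\sigma\le\lambda$ and $\varpi=\mathrm P\{4\sigma^2(|F|+2\sigma|Z|)>\lambda\}+2e^{-\lambda^2/(32\sigma^2)}$. Then*
$$\rho(F,Z)\le C\rho(F_\sigma,Z)+C\log(ep)\{\rho(F_\sigma,F_{2\sigma})+p^{1/4}\lambda+\varpi\}.$$

*Proof.* Fix a nonempty convex set $A$ and put $\kappa_0=\rho(F_\sigma,Z)$. Outside the event in the definition of $\varpi$, we have $|F_s-F-sZ|\le\lambda/2$ for $s\in\{\sigma,2\sigma\}$.

If $x\notin A$, a separating hyperplane gives $\mathrm P(x+\sigma Z\in A^{-\lambda/2})\le e^{-\lambda^2/(8\sigma^2)}$. Hence
$$\mathrm P(F\in A)\ge\mathrm P(F_\sigma\in A^{-\lambda})-\varpi\ge\mathrm P(Z\in A)-\kappa_0-Cp^{1/4}\lambda-\varpi.$$

For the upper bound, let $q_s(x)=\mathbb E\operatorname{dist}(x+sZ,A)$. Gaussian concentration for Lipschitz functions gives
$$\mathrm P\{|\operatorname{dist}(F_s,A)-q_s(F)|>\lambda\}\le\varpi,\qquad s\in\{\sigma,2\sigma\}.\tag{S.12}$$
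In particular,
$$\mathrm P\{q_\sigma(F)\le2\lambda\}\le\mathrm P(Z\in A)+\kappa_0+Cp^{1/4}\lambda+\varpi.$$
It remains to bound $\mathrm P\{F\in A,\ q_\sigma(F)>2\lambda\}$.

The map $s\mapsto q_s(x)$ is even and convex, so $q_\sigma\le q_{2\sigma}$. For $x\in A$ it vanishes at zero, so $2q_\sigma(x)\le q_{2\sigma}(x)\le2\lambda\sqrt p$. Thus, with $k(r)=r^{-1}\mathbb I\{2\lambda\le r\le2\lambda\sqrt p\}$,
$$(\log2)\,\mathrm P\{F\in A,\ q_\sigma(F)>2\lambda\}\le\int\big[\mathrm P\{q_\sigma(F)\le r\}-\mathrm P\{q_{2\sigma}(F)\le r\}\big]k(r)\,dr.$$

Let $e(r)=\mathrm P(F_\sigma\in A^r)-\mathrm P(Z\in A^r)$, so that $|e|\le\kappa_0$. By (S.12) and (S.1), the bracket is at most
$$e(r+\lambda)-e(r-\lambda)+\rho(F_\sigma,F_{2\sigma})+Cp^{1/4}\lambda+2\varpi.$$
The function $k$ has integral $\frac12\log p$ and total variation at most $1/\lambda$. The first two terms therefore contribute at most
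$$\kappa_0\int|k(r-\lambda)-k(r+\lambda)|\,dr\le2\kappa_0.$$
The remaining terms are multiplied by $\frac12\log p$. □

### A.3 Proof of Proposition A.2

Let $\varphi(\sigma)=\mathrm P(F_\sigma\in A)=\mathbb Ef(F)$. Convex sets of zero volume give $\varphi=0$ and can be ignored. We have $\varphi(\infty)=\mathrm P(Z\in A)$ and, by conditioning on $Z$, $|\varphi(\sigma)-\varphi(\infty)|\le\kappa$. The Ornstein–Uhlenbeck equation reads
$$\varphi'(\sigma)=\frac\sigma{1+\sigma^2}\mathbb E\{\operatorname{tr}\nabla^2f(F)-F^\top\nabla f(F)\}.$$

Since $\mathbb E|F|\le C\sqrt p$, Lemma A.5(a) and (c) give, for $\sigma\le2$,
$$\frac{\sigma h(\sigma)}{1+\sigma^2}\le-\varphi'(\sigma)+C(\sqrt p+\kappa/\sigma).$$
Integrating, we obtain
$$\int_a^{2a}\sigma h(\sigma)\,d\sigma\le C(\kappa+a\sqrt p),\qquad0<a\le1.\tag{S.13}$$

Hölder's inequality for Schatten norms gives
$$|\langle\Delta,\nabla^2f\rangle|\le\|\Delta\|_4\|\nabla^2f\|_1^{1/2}\|\nabla^2f\|_F^{1/2}.$$
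Put $\sigma_0=\delta\ell^{c_1+2}$. Lemmas A.4–A.6 show that, for $\sigma\ge\sigma_0$,
$$|\varphi'(\sigma)|\le\frac C{1+\sigma^2}\big\{\Theta\delta p^{1/4}h(\sigma)^{1/2}+\Theta\eta+\ell^{c_1}\sigma\mathcal R(\sigma)\big\}.$$

Since $h(\sigma)\le C\sqrt p\,\sigma^{-2}$, it follows that $\int_1^\infty|\varphi'|\le C\Theta\eta$.

For $\sigma_0\le a\le1$, Cauchy–Schwarz and (S.13) give $\int_a^{2a}h^{1/2}\le C(1+a\sqrt p)^{1/2}$. Also by (S.13), $\int_a^{2a}\sigma\mathcal R\le C(\eta\delta/a+\kappa\delta^2/a^2)$. Hence
$$\int_a^{2a}|\varphi'|\le C\big\{\Theta\delta p^{1/4}+\Theta\eta\sqrt a+\ell^{-2}(\eta+\kappa)\sigma_0/a\big\}.$$

Summing over the $O(\ell)$ values $a=2^i\sigma_0\le1$ bounds $\rho(F_{\sigma_0},Z)$. The single value $a=\sigma_0$ bounds $\rho(F_{\sigma_0},F_{2\sigma_0})$. As $\ell\sqrt{\sigma_0}\le1$, we get
$$\rho(F_{\sigma_0},Z)+\ell\rho(F_{\sigma_0},F_{2\sigma_0})\le C(\Theta\eta+\Theta\ell\delta p^{1/4}+\kappa/\ell).$$

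Apply Lemma A.7 with $\sigma=\sigma_0$ and $\lambda=\delta\ell^{c_2}$. Because $\sigma_0^2(|F|+2\sigma_0|Z|)\prec\eta\delta\le\delta$, the quantity $\varpi$ is negligible for a large absolute $c_2$. We conclude that
$$\kappa\le C(\Theta\eta+p^{1/4}\delta\ell^c)+C\kappa/\ell.$$
For large $N$, the last term is absorbed into the left side. □

### A.4 Proof of Theorem 3.1

We may assume that $N$ is large, $p\le\sqrt N$ and $b_N\le1$, since (3.1) is otherwise trivial.

**Normalization.** By (A1), $\xi_j$ and $\zeta_j$ are regular, so $\|\Sigma\|\le C$. For a unit vector $a$, (A2)(i) gives
$$a^\top\Sigma a\ge\frac1{2N}\sum_j\mathbb E\{(a^\top\xi_j)^2-\gamma^2(a^\top\bar U_j)^2\}\ge\frac1{2C_0}.$$
Hence $\|\Sigma^{-1}\|\le C$.

The vectors $\xi_je_j$ are martingale differences. Their sum over an interval $J$ has covariance at most $C|J|I$, and their full sum has covariance at least $C_0^{-2}NI$. Cauchy–Schwarz at lags up to $w$ and decoupling at larger lags give
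$$\operatorname{Cov}\Big\{\sum_{j\in J}\xi_j(r_j-e_j)\Big\}\preceq(Cw\epsilon_K^2+N^{-1})|J|I.\tag{S.14}$$
Since $w\epsilon_K^2\to0$, we have $C^{-1}I\preceq\Omega\preceq CI$. Proposition A.2 therefore applies, with $\Theta\le C$, to
$$z_j=\Omega^{-1/2}(\xi_jr_j-\mathbb E\xi_jr_j),\qquad u_j=\Omega^{-1/2}\xi_j,\qquad v_j=\Omega^{1/2}\Sigma^{-\top}\zeta_j.$$

**Reduction to $F$.** Put $\mu=\Omega^{-1/2}\mathbb E\Psi$, so that $|\mu|\le Cb_N$. We have $I+M=\Omega^{-1/2}\hat\Sigma\Sigma^{-1}\Omega^{1/2}$. On the event $\|M\|\le1/2$,
$$\Omega^{-1/2}\Sigma\sqrt N\hat\theta=(I+M)^{-1}(W+\mu)=F+\mu+(I+M)^{-1}(M^2W-M\mu).\tag{S.15}$$
By Lemma A.3, with probability at least $1-C/N$ this event holds and the last term has norm at most $\delta\ell^c$.

By (S.3), $\rho(F+\mu,Z)\le\kappa+Cb_N$. Also $\Omega^{-1/2}\Sigma Z_\pi$ is standard Gaussian, and $\rho$ is invariant under invertible linear maps. Proposition A.2 and (S.2) now give (3.1).

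**The alternative (ii′).** Form $O_j^{(k)}$ by replacing all inputs at lags at least $k$ by fresh copies, independently for each $j$. It has the law of $O_j$ and is independent of $(O_i)_{i\le j-k}$. Telescoping conditional expectations over the inputs bounds its $L^2$ distance from $O_j$ by $2N^{C_0}\sum_{i\ge k}\chi^i$.

Taking $k=w$ shows that covariances at lags above $w$ are negligible. So (S.14) and the bounds on $\Omega$ remain valid.

Now take $k=\lceil C\ell\rceil$ so that the distance is at most $N^{-10}$. The mixing coefficients of $(O_j^{(k)})$ vanish from lag $k$ on, so $\Theta\le C\ell^2$. Passing to this sequence changes $M$, $F$ and all interval sums of the $z_j$ by at most $N^{-5}$ in $L^2$. The new sequence thus satisfies the hypotheses of Proposition A.2.

By Markov's inequality, the bounds on $\|M\|$ and $|W|$ transfer to the original sequence with probability at least $1-C/N$. With the same probability, the two versions of $F$ differ by at most $\delta$. The reduction above then applies. □

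### A.5 Proof of Corollary 3.2

If $B_j$ is a matrix function of $O_j$ with $\|B_j\|_F\le Cp$, Berbee's lemma gives
$$\mathbb E\Big\|N^{-1}\sum_j(B_j-\mathbb EB_j)\Big\|_F^2\le C\eta^2\sum_k\mathfrak m(k)\le C\eta^2.$$
Let $\Omega_0=N^{-1}\sum_j\mathbb E\xi_j\xi_j^\top e_j^2$. Then $\hat\Sigma-\Sigma$ and $N^{-1}\sum_j\xi_j\xi_j^\top e_j^2-\Omega_0$ are $O_P(\eta)$ in Frobenius norm. Likewise $[\xi]+[\zeta]=O_P(\sqrt N)$. Since $\mathbb E|\Psi|^2\le Cp$, we also get $|\hat\theta|=O_P(\delta)$.

The residuals $\hat r_j=r_j-\zeta_j^\top\hat\theta$ therefore satisfy $\max_j|\hat r_j|=O_P(1)$ and $\sum_j(\hat r_j^2-e_j^2)^2=O_P(p)$. By (S.4), $\|\hat\Omega-\Omega_0\|_F=O_P(\eta)$. By (S.14) and Cauchy–Schwarz, $\|\Omega-\Omega_0\|_F\le C\ell\delta\to0$. Hence $\|\hat\Lambda-\Lambda\|_F=o_P(1)$. By (S.3), the conditional law of $Z^*$ is within $o_P(1)$ of the law of $Z_\pi$ in total variation.

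Write $\sqrt N(\hat V-V)(s)=U(s)^\top\sqrt N\hat\theta+a(s)$. Since $|U(s)|\ge|\Phi(s)|/\sqrt m$, we have $|a(s)|\le r|U(s)|$ with $r=C\sqrt N\epsilon_KK^{-1/4}$. Consider the convex sets
$$A_q=\{x:|U(s)^\top x|\le qL(s)\ \forall s\},\qquad\tilde A_q=\{x:|U(s)^\top x+a(s)|\le qL(s)\ \forall s\}.$$
They satisfy $A_q^{-r}\subset\tilde A_q$ and $\tilde A_q^{-r}\subset A_q$.

The distribution function $G(q)=\mathrm P(Z_\pi\in A_q)$ is continuous, because boundaries of convex sets are null. Theorem 3.1 and (S.1) give
$$\sup_q|\mathrm P(\sqrt N\hat\theta\in\tilde A_q)-G(q)|\to0.$$
The total variation bound gives $G(\hat q)\to1-\alpha$ in probability. Thus, for each small $t>0$, $\hat q$ lies between the $(1-\alpha\pm t)$-quantiles of $G$ with probability tending to one. The sets $\tilde A_q$ increase with $q$, so letting $t\downarrow0$ proves the claim. □

### A.6 Proof of Theorem 4.1

The chain is stationary and uniform, and each redraw erases the past. Hence $\mathfrak m(k)\le2^{1-k}$, and (ii′) holds. Also $e_j=r_j=R_j$ and $\mathbb E\bar U_j\bar U_j^\top\preceq I$, which gives the remaining assumptions. Direct calculation yields
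$$\Omega=I,\qquad\Sigma=\operatorname{diag}(\tfrac12,\tfrac34,\dots,\tfrac34).$$

Let $\phi=(\Phi_2,\dots,\Phi_K)^\top$, $a_i=\phi(S_i)-\frac12\phi(S_i')$ and $y_j=\phi(S_j)R_j$. These vectors are centered and regular. In the notation of (S.15),
$$W_1=N^{-1/2}\sum_jR_j,\qquad(MW)_1=\tfrac43N^{-3/2}\sum_{i,j}a_i^\top y_j.$$

**Mean.** For times $s,t$ on one trajectory,
$$\mathbb E\{\phi(S_s)^\top\phi(S_t)R_t\}=(K-1)2^{-(s-t)}\mathbb I\{s>t\}.$$
Indeed, $R_t$ is independent of the states up to time $t$, and for $s>t$ only paths without a redraw contribute. Distinct trajectories contribute zero. Summing gives
$$b:=\mathbb E(MW)_1=\frac{4c_T(K-1)}{3\sqrt N},\qquad c_T=\frac1T\sum_{k=1}^T\Big(\frac12-\frac32\,2^{-k}\Big).$$
The sequence $c_T$ begins $-\frac14,-\frac1{16},\frac1{16}$ and increases to $\frac12$. So $\eta/24\le|b|\le\eta$ for all $T$ and all $K\ge2$.

**Variance.** In $\operatorname{Cov}(a_i^\top y_j,a_{i'}^\top y_{j'})$, split the four indices into clusters at gaps exceeding $w$. By decoupling, the covariance is negligible if some cluster is a singleton, or if the clusters are $\{i,j\}$ and $\{i',j'\}$.

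There are $O(N^2w^2)$ other terms with two clusters. Up to a negligible error, each is the inner product of two matrices of bounded operator norm, and so is $O(K)$. There are $O(Nw^3)$ terms with one cluster, each $O(K^2)$. Hence $\operatorname{Var}(MW)_1\le Cw^3\delta^2$.

**Conclusion.** By (S.15) and the first part of Lemma A.3,
$$X:=\tfrac12\sqrt N\hat\theta_1=W_1-b+\mathrm{Rem}.$$
Here, for an event $\mathcal B$ of probability at least $1-1/N$,
$$\mathbb E|\mathrm{Rem}|\mathbb I_{\mathcal B}\le\ell^c(\delta+\eta\delta)=\ell^c\eta(K^{-1/2}+\delta).$$
For $c'$ large, this is $o(\eta)$ uniformly in the stated range of $K$. The classical Berry–Esseen theorem puts $W_1$ within $C/\sqrt N$ of $Z_1$ in Kolmogorov distance.

Suppose that $\eta\le1$, and let $\Phi_0$ be the standard normal distribution function. Then
$$|\mathbb E\Phi_0(X)-\mathbb E\Phi_0(Z_1)|\ge|\Phi_0(-b/\sqrt2)-\tfrac12|-o(\eta)\ge c_*\eta.$$
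The left side is at most the Kolmogorov distance between $X$ and $Z_1$, because $\Phi_0$ increases from 0 to 1.

Suppose instead that $\eta>1$. Then $|\mathrm{Rem}|\le|b|/2$ with probability tending to one. Therefore $|\mathrm P(X\le0)-\frac12|\ge\Phi_0(1/48)-\frac12-o(1)$, which proves the lower bound in this case.

Finally, if $n=1$ and $\eta\to a$, then $b\to2a/3$. Hence $\sqrt N\hat\theta_1=2X\Rightarrow\mathcal N(-4a/3,4)$. □
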